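\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\NR}{N_{\mathrm{R}}}
\newcommand{\cNR}{\mathcal{N}_{\mathrm{R}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A Short Proof of the Xu--Gong--Wang Delivery Rate for Coded Prefetching in Shared Cache Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a broadcast network in which each group of users shares one cache and requests any nonempty set of files. The caches have equal size and are filled by the XOR prefetching scheme of G\'omez-Vilardeb\'o. Xu, Gong and Wang obtained an achievable rate for every request pattern in this network through five delivery stages, each with its own transmissions and load count. We give a short, self-contained proof of their theorem. The server XORs each requested fragment with a mask and sends the result. One identity shows that every user-group can remove the masks it needs to remove. The rate is found by counting the fragments that serve as their own masks, since these need not be sent. We obtain exactly the original rate, with the same fragments and with XOR operations only.
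\end{abstract}

\section{Introduction}
Coded caching \cite{MN} uses memory near the users to lighten the load on a shared link. The caches are filled in a \emph{prefetching phase}, before the requests are known, and a common broadcast serves all requests in the \emph{delivery phase}. Small caches can be used more efficiently if they store combinations of different files, but the delivery is then harder to describe and to verify.

For $N$ files and $M\geq N$ users with one request each, Chen, Fan and Letaief \cite{CFL} gave a coded prefetching scheme at cache size $1/M$, and Tian and Chen \cite{TC} obtained a family of schemes from rank metric and MDS codes. G\'omez-Vilardeb\'o \cite{GV} treated the cache sizes $N/(M\alpha)$, $\alpha=1,\ldots,N$, by storing XORs of $\alpha$ fragments. Xu, Gong and Wang \cite{XGW} kept this prefetching and allowed each cache to serve an arbitrary set of requests. Their main result \cite[Theorem 1]{XGW} is an achievable rate for every request pattern. Its proof, the only one we know, treats four packet types in turn and then a last stage for the leftover fragments. The transmissions and leftovers are counted stage by stage, and the counts are combined by binomial identities.

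In this paper we prove that theorem with one transmission rule and one decoding formula. Every requested fragment is XORed with a mask. The masks are arranged so that each mask a user-group needs is the XOR of the masks within a single packet of its own cache. No fragment is carried over to a later stage, and no separate loads have to be added up. The packet types are used only to choose disjoint sets of packets, and each term subtracted in the rate formula is the saving from one such choice.

The rate and the choice of these sets are due to \cite{XGW}, and the saving of $\alpha$ transmissions on a set of $\alpha+1$ files is due to \cite{GV}. The viewpoint comes from index coding. Saved transmissions are the objective in \cite{CASL}, and Mazumdar \cite{Maz} and Shanmugam and Dimakis \cite{SD} describe a linear index code through its null space. Linear codes for coded side information are characterized in \cite{LDH,BC}. Our masks form a vector in the null space of the broadcast. The contribution here is to write this vector down explicitly and so shorten the proof; no result of the cited papers is assumed.

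Section \ref{sec:bg} fixes the model, and Section \ref{sec:scheme} describes the delivery. Section \ref{sec:an} proves the theorem, relates our transmissions to those of \cite{XGW}, and specializes to single requests. Section \ref{sec:con} concludes.

\section{Background}\label{sec:bg}
\subsection{System Description}
A server holds files $S_1,\ldots,S_N$ of unit size and broadcasts without error to the user-groups $m\in\cM=\{1,\ldots,M\}$. Fix an integer $1\leq\alpha\leq N$. User-group $m$ has a cache of size $C=N/(M\alpha)$ and requests the files indexed by a nonempty set $\cD_m$. We use the following notation:
\begin{itemize}
\item $D_m=|\cD_m|$ and $D=\sum_m D_m$;
\item $\cNR=\bigcup_m\cD_m$ is the set of requested files, and $\NR=|\cNR|$;
\item $\cM(n)=\{m:n\in\cD_m\}$ is the set of user-groups requesting $S_n$;
\item $\sigma_m$ is the number of files requested by user-group $m$ and by no other.
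\end{itemize}
This is an $(N,M,D,\alpha)$ caching network. As usual, the request pattern is known to all parties during delivery. The \emph{delivery rate} is the total size of the broadcast. We set $\binom{a}{b}=0$ for $b>a$.

\subsection{Coded Prefetching Scheme}
The prefetching is that of \cite{GV}. File $S_n$ is cut into
\[
F=M\binom{N-1}{\alpha-1}
\]
equal \emph{fragments} $S^{(m)}_{n,A}$, one for each $m\in\cM$ and each $\alpha$-subset $A\subseteq\{1,\ldots,N\}$ containing $n$. For every $\alpha$-subset $A$, cache $m$ stores the \emph{packet}
\begin{equation}\label{eq:packet}
P^{(m)}_A=\bigoplus_{n\in A}S^{(m)}_{n,A}.
\end{equation}
This takes memory $\binom{N}{\alpha}/F=C$. Fragments and packets are distinguished by their indices, so each fragment belongs to exactly one packet.

As in \cite{XGW}, $P^{(m)}_A$ is of Type I if $A\not\subseteq\cNR$. Otherwise it is of Type II, III or IV according as $|A\cap\cD_m|$ is one, at least two, or zero.

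\section{Proposed Delivery Scheme}\label{sec:scheme}
\subsection{Blocks and Masks}
We begin with a small case.

\begin{example}
Let $N=M=3$, $\alpha=2$ and $\cD_m=\{m\}$. Write the Type-IV packets of caches $1,2,3$ as $x_2\oplus x_3$, $y_1\oplus y_3$ and $z_1\oplus z_2$, where the subscript names the file. Give the fragments of $S_1,S_2,S_3$ in these packets the masks $x_2\oplus x_3$, $x_2$, $x_3$, respectively. Two masked fragments vanish, and the server sends the other four:
\[
y_1\oplus x_2\oplus x_3,\qquad y_3\oplus x_3,\qquad z_1\oplus x_2\oplus x_3,\qquad z_2\oplus x_2.
\]
User-group 1 has the mask of $S_1$ in its cache. User-group 2 XORs its packet with the first two transmissions and gets $x_2$, the mask of $S_2$. User-group 3 gets $x_3$ from the last two in the same way.
\end{example}

In general, a \emph{block} is a nonempty set of packets of Types II--IV of one of two kinds.
\begin{itemize}
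\item A \emph{closed block} consists of packets from distinct caches, with one fragment \emph{marked} in each, such that every user-group requesting a marked fragment caches a packet of the block. Its \emph{gain} is $1$.
\item The \emph{request block} of a set $\cV\subseteq\cNR$ with $|\cV|=\alpha+1$ is
\[
\cB_\cV=\big\{P^{(m)}_{\cV\setminus\{r\}}:\ r\in\cV,\ m\in\cM(r)\big\}.
\]
Its \emph{gain} is $\alpha$.
\end{itemize}

Take any family of pairwise disjoint blocks, and let $g$ be the sum of their gains. Choose a \emph{reference packet} in each block. Each fragment $S^{(m)}_{n,A}$ with $n\in\cNR$ receives a mask $U^{(m)}_{n,A}$ as follows.
\begin{itemize}
\item In a closed block, the mask of every marked fragment is the marked fragment of the reference packet.
\item In $\cB_\cV$, with reference packet $P^{(m_0)}_{\cV\setminus\{r_0\}}$, the mask of every fragment of $S_n$ is $K_n$, where
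\[
K_{r_0}=P^{(m_0)}_{\cV\setminus\{r_0\}},\qquad K_n=S^{(m_0)}_{n,\cV\setminus\{r_0\}}\quad(n\in\cV\setminus\{r_0\}).
\]
By (\ref{eq:packet}), these masks satisfy
\begin{equation}\label{eq:zero}
\bigoplus_{n\in\cV}K_n=0.
\end{equation}
\item All other requested fragments are called \emph{plain} and have mask $0$.
\end{itemize}
The masked fragments are
\begin{equation}\label{eq:Y}
Y^{(m)}_{n,A}=S^{(m)}_{n,A}\oplus U^{(m)}_{n,A},\qquad n\in\cNR.
\end{equation}
By construction, one fragment in each closed block and $\alpha$ fragments in each request block are their own masks. For these $g$ fragments, (\ref{eq:Y}) is identically zero. \emph{The server broadcasts the other $\NR F-g$ masked fragments.}

\subsection{Choice of the Blocks}\label{sec:choice}
For $n\in\cNR$ and $m\in\cM$, put
\begin{equation}\label{eq:counts}
\begin{gathered}
a_n=\min_{k\in\cM(n)}\binom{\NR-D_k}{\alpha-1},\qquad
t_m=\sum_{j=2}^{\min\{D_m,\alpha\}}\binom{D_m}{j}\binom{\NR-D_m}{\alpha-j},\\
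L_m=\sum_{j=2}^{\min\{D_m,\alpha\}}\binom{D_m-\sigma_m}{j}\binom{\NR-D_m}{\alpha-j}.
\end{gathered}
\end{equation}
Counting by $j=|A\cap\cD_m|$ shows that cache $m$ has $t_m$ Type-III packets, and that $L_m$ of them avoid the $\sigma_m$ files requested by $m$ alone.

One packet of Types II--IV from each of the $M$ caches forms a closed block, whichever fragments are marked. We call such a block \emph{full}. We now choose the blocks in four steps, using no packet twice.

\subsubsection{Type II} For each $n\in\cNR$, every cache $m\in\cM(n)$ has $\binom{\NR-D_m}{\alpha-1}\geq a_n$ Type-II packets with $A\cap\cD_m=\{n\}$. Form $a_n$ closed blocks, each containing one such packet from every cache in $\cM(n)$, with the fragments of $S_n$ marked.

\subsubsection{Type III} In cache $m$, there are $t_m-L_m$ Type-III packets containing a fragment requested by $m$ alone. With such a fragment marked, each of them is a closed block by itself. From the other Type-III packets, form $\min_m L_m$ full blocks.

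\subsubsection{Type IV} Take any family of disjoint blocks of Type-IV packets, and let $\delta$ be its total gain.

\subsubsection{Last step} Let $\Delta$ be the minimum, over the caches, of the number of unused packets of Types II--IV. Form $\Delta$ full blocks.

\smallskip
The quantities $\delta$ and $\Delta$ of \cite{XGW} come from one particular choice in Step 3, made by two greedy searches.
\begin{itemize}
\item Algorithm 1 of \cite{XGW} collects $(\alpha+1)$-sets $\cV\subseteq\cNR$ subject to two conditions. No user-group may request two files of $\cV$, and no two collected sets may have the form $A\cup\{r\}$, $A\cup\{r'\}$ with $r,r'$ in the same $\cD_m$. The first condition says that $\cB_\cV$ consists of Type-IV packets, and the second that these blocks are disjoint.
\item Algorithm 2 of \cite{XGW} then runs through the sets $\widetilde{\cM}\subseteq\cM$ by increasing size. While possible, it takes from each cache in $\widetilde{\cM}$ an unused Type-IV packet containing a fragment that nobody outside $\widetilde{\cM}$ requests. Marking those fragments gives a closed block.
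\end{itemize}
In \cite{XGW}, $\delta$ counts $\alpha$ for each output of the first search and $1$ for each output of the second, so it equals our $\delta$. Each unused packet of Types II--IV leaves exactly one fragment for the last stage there, and $\Delta$ is the least number of such fragments in a cache, so it equals our $\Delta$.

\section{Analyses}\label{sec:an}
\subsection{Correctness}
Every user-group knows all the masked fragments (\ref{eq:Y}), since each is either broadcast or identically zero. In particular, it knows the plain fragments.

Suppose that user-group $k$ requests a fragment $S^{(m)}_{n,A}$ that is not plain. Then the block of this fragment contains a packet $P^{(k)}_B$ of cache $k$ with
\begin{equation}\label{eq:key}
\bigoplus_{j\in B}U^{(k)}_{j,B}=U^{(m)}_{n,A}.
\end{equation}
Indeed, a closed block contains a packet of cache $k$ by definition. Its marked fragment carries the common mask, and its other fragments are plain. In a request block $\cB_\cV$, take $B=\cV\setminus\{n\}$, which is allowed because $k\in\cM(n)$; then (\ref{eq:key}) is (\ref{eq:zero}).

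By (\ref{eq:packet}) and (\ref{eq:Y}), the left side of (\ref{eq:key}) equals $P^{(k)}_B\oplus\bigoplus_{j\in B}Y^{(k)}_{j,B}$. Hence
\begin{equation}\label{eq:decode}
S^{(m)}_{n,A}=Y^{(m)}_{n,A}\oplus P^{(k)}_B\oplus\bigoplus_{j\in B}Y^{(k)}_{j,B}.
\end{equation}
Since $B\subseteq\cNR$, user-group $k$ knows every term on the right. It therefore recovers all its requested files.

\subsection{Delivery Rate $R$}
The broadcast consists of $\NR F-g$ pieces of size $1/F$, so $R=\NR-g/F$. The four steps of Section \ref{sec:choice} contribute to $g$, in order,
\[
\sum_{n\in\cNR}a_n,\qquad \sum_{m\in\cM}(t_m-L_m)+\min_{m\in\cM}L_m,\qquad \delta,\qquad \Delta.
\]
This completes the proof of the following theorem.

\begin{theorem}[Xu, Gong and Wang {\cite[Theorem 1]{XGW}}]\label{thm:main}
Let an $(N,M,D,\alpha)$ caching network with integer $1\leq\alpha\leq N$ and $C=N/(M\alpha)$ use the prefetching (\ref{eq:packet}). For all nonempty request sets $\cD_1,\ldots,\cD_M$, the requests can be served, by XOR operations on fragments, at the rate
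\begin{equation}\label{eq:rate}
\begin{split}
R=\NR&-\frac1F\sum_{n\in\cNR}\min_{m\in\cM(n)}\binom{\NR-D_m}{\alpha-1}\\
&+\frac1F\sum_{m=1}^{M}\sum_{j=2}^{\min\{D_m,\alpha\}}\left[\binom{D_m-\sigma_m}{j}-\binom{D_m}{j}\right]\binom{\NR-D_m}{\alpha-j}\\
&-\frac1F\min_{m\in\cM}\sum_{j=2}^{\min\{D_m,\alpha\}}\binom{D_m-\sigma_m}{j}\binom{\NR-D_m}{\alpha-j}-\frac{\delta+\Delta}{F},
\end{split}
\end{equation}
where $F=M\binom{N-1}{\alpha-1}$. Here $\delta$ is the total gain of any family of disjoint blocks of Type-IV packets, in particular the family found by Algorithms 1 and 2 of \cite{XGW}, and $\Delta$ is the resulting gain of Step 4 in Section \ref{sec:choice}.
\end{theorem}

\subsection{Relation to the Original Transmissions}
Theorem \ref{thm:main} does not depend on this subsection. We note here that the same argument also certifies the particular broadcast of \cite{XGW}.

Choose the blocks as the packets are grouped in \cite{XGW}, and in each closed block mark the fragments that are not sent directly there. Both broadcasts then send the plain fragments uncoded. On a block of $s$ packets, their remaining transmissions are two bases of one binary space of XORs of fragments.
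\begin{itemize}
\item For a closed block, the space consists of the XORs of an even number of marked fragments. Both broadcasts send the $s-1$ pairwise XORs along a spanning tree (a star or a path) on these fragments.
\item For $\cB_\cV$, the space consists of the XORs in which the numbers of fragments from the $\alpha+1$ files all have the same parity. It has dimension $s\alpha-\alpha$, and both broadcasts send that many of its elements. Ours are independent because each contains a fragment found in no other. Those of \cite{XGW} are the pairwise XORs along a star within each file, together with one XOR of odd parity in every file, so they are independent too.
\end{itemize}
Thus the two broadcasts have the same length and determine each other. It follows that the broadcast of \cite{XGW} is decodable and has rate exactly (\ref{eq:rate}).

\subsection{Worst Delivery Rate $R^*$ for Single Requests}
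Let $D_m=1$ for all $m$. Step 1 uses every Type-II packet, and there are no Type-III packets. A Type-IV packet $P^{(m)}_A$ lies in exactly one request block, namely that of $\cV=A\cup\cD_m$. In Step 3 we may therefore take all $\binom{\NR}{\alpha+1}$ request blocks, and then $\Delta=0$. This gives
\[
g=\NR\binom{\NR-1}{\alpha-1}+\alpha\binom{\NR}{\alpha+1}=\alpha\binom{\NR+1}{\alpha+1}.
\]
Raising $\NR$ from $i-1$ to $i\leq N$ changes $R$ by $1-\alpha\binom{i}{\alpha}/F\geq 1-N/M$. For $M\geq N$, the rate is thus largest at $\NR=N$. We recover the rates of \cite{GV} for integer $\alpha$, and with them \cite[Corollary 1]{XGW}.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, suppose that each user-group requests one file. Then the rate $\NR-\alpha\binom{\NR+1}{\alpha+1}/F$ is achievable. If $M\geq N$, its maximum over the request patterns is
\[
R^*=N-\frac{N(N+1)}{(\alpha+1)M}.
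\]
\end{corollary}

\section{Conclusions}\label{sec:con}
Under the prefetching (\ref{eq:packet}), any family of disjoint blocks of total gain $g$ saves $g$ transmissions, and the single formula (\ref{eq:decode}) decodes every requested fragment that is not plain. The delivery rate of Xu, Gong and Wang follows by listing one such family. Like the original theorem, this is an achievability result and makes no claim of optimality. The separate worst-case statements for $D>M$ in \cite[Corollaries 2 and 3]{XGW} are not treated here.

\begin{thebibliography}{10}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.
\bibitem{CFL} Z. Chen, P. Fan, and K. B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Commun.}, vol. 10, no. 17, 2016.
\bibitem{TC} C. Tian and J. Chen, ``Caching and delivery via interference elimination,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 3, 2018.
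\bibitem{GV} J. G\'omez-Vilardeb\'o, ``Fundamental limits of caching: Improved bounds with coded prefetching,'' arXiv:1612.09071, 2016.
\bibitem{XGW} H. Xu, C. Gong, and X. Wang, ``Efficient file delivery for coded prefetching in shared cache networks with multiple requests per user,'' arXiv:1803.09408, 2018.
\bibitem{CASL} M. A. R. Chaudhry, Z. Asad, A. Sprintson, and M. Langberg, ``On the complementary index coding problem,'' in \emph{Proc. IEEE ISIT}, 2011, pp. 244--248.
\bibitem{Maz} A. Mazumdar, ``On a duality between recoverable distributed storage and index coding,'' arXiv:1401.2672, 2014.
\bibitem{SD} K. Shanmugam and A. G. Dimakis, ``Bounding multiple unicasts through index coding and locally repairable codes,'' arXiv:1402.3895, 2014.
\bibitem{LDH} N. Lee, A. G. Dimakis, and R. W. Heath, Jr., ``Index coding with coded side-information,'' arXiv:1501.00077, 2015.
\bibitem{BC} E. Byrne and M. Calderini, ``Error correction for index coding with coded side information,'' arXiv:1506.00785, 2015.
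\end{thebibliography}

\end{document}
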